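\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathcal{F}^{\circledast}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fil}{\mathscr{F}}
\newcommand{\vol}{\mathsf{v}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Szeg\H{o} theorem for semimartingales: Separating spot volatility from jumps in the Fourier estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
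\maketitle

\begin{abstract}
When the price has jumps, the Bohr convolution of Malliavin and Mancino estimates the Fourier coefficients of the spot volatility plus those of the squared jumps. We arrange Bohr convolutions of length $2N+1$ in a positive semidefinite matrix of order $2M+1$ and prove that its spectrum separates the two terms. Suppose that $N^{\varepsilon}\le M\le N$ for some $\varepsilon>0$ and that $M/N\to c$. For every real semimartingale, with no condition on moments, volatility or jumps, the empirical distribution of the eigenvalues converges almost surely. The limit is the occupation measure of the spot volatility if $c=0$, and its multiplicative convolution with a universal law if $c>0$. A localized form of this theorem recovers the volatility path. The largest eigenvalues, after rescaling, converge to the squared jumps, almost surely if $c>0$ and in probability if $c=0$.

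We then consider It\^o semimartingales with bounded characteristics and jump activity $r<2$, observed on deterministic partitions of mesh $O(1/N)$. Discarding a suitable number of the largest eigenvalues gives an estimator of the Fourier coefficients of the volatility that applies no threshold to the increments. For $r<1$ and a suitable $M$, it agrees up to $o_{\Prob}(N^{-1/2})$ with the Malliavin--Mancino estimator of the price with its jumps removed. For $1\le r<2$, with parameters depending on the model class, it attains the minimax rate up to a logarithmic factor.
\end{abstract}

\section{Introduction}
This paper concerns the Fourier estimator of Malliavin and Mancino \cite{MM02,MM09} when the observed process $X$ has jumps. The estimator is the Bohr convolution of the Fourier coefficients of $dX$. For a continuous It\^o process it approximates the Fourier coefficients $\F[\vol](q)$ of the spot volatility $\vol$. Espinosa Gonz\'alez and Trevi\~no-Aguilar \cite{ET} recently proved, under moment conditions on the volatility and summability conditions on the jumps, that its almost sure limit in the discontinuous case is
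\begin{equation}\label{eq:contaminated}
\F[\vol](q)+\frac1{2\pi}\sum_t e^{-\imath qt}\Delta X_t^2 .
\end{equation}
They extract the squared jumps from \eqref{eq:contaminated} by rescaling a Fej\'er polynomial, and they leave the recovery of $\F[\vol]$ for future work. The behavior of the method under jumps had been raised earlier in \cite[Remark 3.2]{CT} and \cite[p.~369]{J19}. Our objective is to separate the two terms of \eqref{eq:contaminated} for every semimartingale, using only Fourier coefficients of $dX$.

We place Bohr convolutions of length $2N+1$ in a positive semidefinite matrix $G$ of order $m=2M+1$, whose central column is the Malliavin--Mancino estimator. A jump is a perturbation of rank one, whatever its size, while the volatility acts on the whole spectrum. Assume that $N^\varepsilon\le M\le N$ and $M/N\to c$. Our main result, Theorem~\ref{thm:szego}, states that for every real semimartingale, almost surely,
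\[
\frac1m\sum_{j-j'=q}f(G)_{jj'}\longrightarrow\frac1{2\pi}\int_0^{2\pi}e^{-\imath qt}\int f(x\vol_t)\,\gamma_c(dx)\,dt
\]
for all $q\in\mathbb Z$ and all continuous $f$ with $f(x)=O(x^\alpha)$ at infinity for some $\alpha<1$. The law $\gamma_c$ depends only on $c$, and $\gamma_0$ is the unit mass at $1$. The theorem is false for $f(x)=x$, which corresponds to the original estimator. For $c=0$ it implies that a trigonometric polynomial built from $G^{1/2}$ converges almost surely to $\sqrt{\vol}$ in $L^p[0,2\pi]$ for all $1\le p<2$. The jumps are found at the top of the spectrum: the $j$th largest eigenvalue of $\frac{2\pi}mG$ converges to the $j$th largest squared jump, almost surely if $c>0$ and in probability if $c=0$. These results persist under discrete observation along arbitrary partitions of mesh $O(N^{-1}\log^{-2}N)$.

We next quantify the separation for It\^o semimartingales with bounded characteristics and jump activity $r<2$, observed on deterministic partitions of mesh $O(1/N)$. The estimator consists in deleting the $k$ largest eigenvalues of $G$. For $r<1$, one choice of $M$ and $k$, depending on $N$ alone, makes the effect of the jumps $o_{\Prob}(N^{-1/2})$. On the regular partition with $2N+1$ intervals, and for c\`adl\`ag volatility, the estimator then has the same central limit theorem as in the absence of jumps. For $1\le r<2$, a choice depending on the model class reaches the lower bound of Jacod and Rei\ss{} \cite{JR} up to a logarithmic factor.

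Szeg\H{o}'s theorem \cite{GS} describes the eigenvalues of Toeplitz matrices with a deterministic symbol. When the symbol is a measure, its singular part does not affect the limit \cite{TZ}. Here the symbol is $dX$, which is in general not a measure. The case of Brownian motion with $M=N$ is the Hermitian version of the random Toeplitz matrix of Bryc, Dembo and Jiang \cite{BDJ} and Hammond and Miller \cite{HM}. Rectangular Toeplitz matrices with independent entries are studied in \cite{BGS}, and autocovariance matrices of linear processes in \cite{BBS}. We use the moment method of these papers for smooth deterministic volatility. The passage to a general symbol by approximation is in the spirit of Tilli \cite{Tilli}. What makes it possible here is an almost sure bound on Schatten norms that involves only the absolutely continuous part of the quadratic variation (Theorem~\ref{thm:key}). We know of no earlier spectral limit theorem that covers all semimartingale symbols. Detecting spectral lines through eigenvalues goes back to Pisarenko \cite{Pis}.

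In the time domain, jumps are usually removed by thresholds \cite{Man}, power variations \cite{BNS} or order statistics \cite{IY}; see also \cite{JP}, and \cite{LTT} for the occupation measure of the volatility. We do not improve the statistical rates of those methods. The jump-robust Fourier estimator of \cite{CT} also transforms the increments before computing Fourier coefficients. The limit theory of \cite{CG,Chen} keeps the Bohr convolution but assumes continuous paths. As in \cite{ET}, we work in dimension one.

Sections~\ref{sec:model} and~\ref{sec:prelim} contain the model and the notation, and Section~\ref{sec:matrix} defines $G$. In Section~\ref{sec:bulk} we prove the Szeg\H{o} theorem and reconstruct the volatility. Section~\ref{sec:jumps} treats the largest eigenvalues and Section~\ref{sec:discrete} discrete observation. Rates of convergence and a case study are given in Section~\ref{sec:rates}. Two appendices collect auxiliary estimates.

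\section{The model}\label{sec:model}
Let $X$ be a real c\`adl\`ag semimartingale indexed by $[0,2\pi]$, on a filtered space $(\Omega,\fil,\{\fil_t\},\Prob)$ satisfying the usual conditions. Integrals without limits, and sums over jumps, extend over $(0,2\pi]$. Distinct jump times are therefore distinct points of the circle.

\begin{definition}
The \textbf{spot volatility} $\vol$ of $X$ is the Lebesgue density of the absolutely continuous part of the measure $d[X]$.
\end{definition}

The paths of $\vol$ are integrable. If $dX=\sigma\,dW+dJ$, where $J$ is the sum of a purely discontinuous local martingale and a process of finite variation, then $\vol=\sigma^2$. No further condition is imposed on $X$ before Section~\ref{sec:rates}.

We can always write
\begin{equation}\label{eq:decomp}
X=X_0+U+V,
\end{equation}
where $U$ is a local martingale with bounded jumps and $V$ is adapted and of finite variation; see \cite[I.4.17]{JS}. The processes $X$ and $U$ have the same spot volatility. By stopping, we may assume in the proofs that $U$ is square integrable and that its continuous part has a bounded bracket. We call this reduction localization.

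\begin{lemma}\label{lem:BM}
On an extension of the probability space there is a Brownian motion $W$ such that, for each bounded Borel function $g:[0,2\pi]\to\mathbb R$, the spot volatility of $X-\int_0^\cdot g\,dW$ is $(\sqrt{\vol}-g)^2$.
\end{lemma}
\begin{proof}
Let $X^c$ be the continuous martingale part of $X$ and $\Gamma_t=t+\langle X^c\rangle_t$. There is a predictable process $\theta$ with values in $[0,1]$ such that $d\langle X^c\rangle=\theta\,d\Gamma$; see \cite[I.3.13]{JS}. Then $dt=(1-\theta)\,d\Gamma$, so $\vol=\theta(1-\theta)^{-1}1_{\{\theta<1\}}$ is a predictable version of the spot volatility. On $\{\vol>0\}$ we have $d\langle X^c\rangle=\vol\,dt$. Take an independent Brownian motion $W'$ and set
\[
dW=1_{\{\vol>0\}}\vol^{-1/2}\,dX^c+1_{\{\vol=0\}}\,dW'.
\]
By L\'evy's theorem $W$ is a Brownian motion, and $d[X,W]=\sqrt{\vol}\,dt$. Expanding the bracket of $X-\int g\,dW$ gives the claim.
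\end{proof}

\section{Preliminaries}\label{sec:prelim}
Throughout, $1\le M\le N$ are integers and
\[
m:=2M+1,\qquad n:=2N+1.
\]
The letter $C$ denotes constants that may change from line to line. For an integrable function $h$ and a c\`adl\`ag function $x$, set
\[
\F[h](q):=\frac1{2\pi}\int e^{-\imath qt}h(t)\,dt,\qquad
\F[dx](q):=\frac1{2\pi}\int e^{-\imath qt}\,dx_t .
\]
The second integral is defined by parts. For a semimartingale it coincides with the stochastic integral. The \textbf{rescaled Dirichlet kernel} $\tilde D_N(t):=n^{-1}\sum_{|l|\le N}e^{\imath lt}$ satisfies
\begin{equation}\label{eq:dirichlet}
|\tilde D_N(t)|\le 1\wedge\frac{C}{1+n|t|_{\mathbb T}},
\end{equation}
where $|t|_{\mathbb T}$ is the distance from $t$ to $2\pi\mathbb Z$. We introduce the column vectors
\[
u(t):=\frac1{\sqrt{2\pi}}\big(e^{-\imath jt}\big)_{|j|\le M},\qquad
w(t):=\frac1{\sqrt n}\big(e^{-\imath lt}\big)_{|l|\le N}.
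\]
They satisfy $u(s)^*u(t)=\frac m{2\pi}\tilde D_M(t-s)$, $w(s)^*w(t)=\tilde D_N(t-s)$ and $\int uu^*\,dt=I$.

For a matrix $B$ we write $s_1(B)\ge s_2(B)\ge\cdots$ for its singular values and $\|B\|_p$ for their $\ell^p$ norm. Thus $\|B\|_\infty$ is the operator norm. We use the following standard facts \cite{Bhatia}. Singular values do not increase on passing to a submatrix. Weyl's inequality states that $s_{i+j-1}(B+B')\le s_i(B)+s_j(B')$. If $B$ has $m$ rows, then
\begin{equation}\label{eq:pvs2}
m^{-1/p}\|B\|_p\le m^{-1/2}\|B\|_2,\qquad 1\le p\le2 .
\end{equation}

The \textbf{Toeplitz matrix} with symbol $h$ is
\[
T[h]:=\big(\F[h](j-j')\big)_{|j|,|j'|\le M}=\int h\,uu^*\,dt .
\]
In the opposite direction, we associate with an $m\times m$ matrix $B$ a system of coefficients and a trigonometric polynomial:
\[
\D[B](q):=\frac1m\sum_{j-j'=q}B_{jj'},\qquad
\T[B](t):=\sum_q\D[B](q)e^{\imath qt}=\frac{2\pi}m\,u(t)^*Bu(t).
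\]
Note that $\T[T[h]]$ is the Fej\'er mean of $h$ of order $m$, and that $\frac1m\tr(T[h]B)=\frac1{2\pi}\int h\,\T[B]\,dt$. Moreover,
\begin{equation}\label{eq:DT}
|\D[B](q)|\le\frac1{2\pi}\|\T[B]\|_{L^1}\le\frac{\|B\|_1}m,\qquad
\frac{\|T[h]\|_1}m\le\frac1{2\pi}\|h\|_{L^1}.
\end{equation}
The second inequality follows from Cauchy--Schwarz when $B$ has rank one, and then from the singular value decomposition.

Finally, the Burkholder--Davis--Gundy (BDG) inequality $\E|\zeta|^p\le C_p\,\E[\zeta]^{p/2}$ holds for $p\ge1$ and for martingales started at $0$ with values in a Hilbert space. The constant does not depend on the dimension; see \cite{MR}.

\section{The matrix of Bohr convolutions}\label{sec:matrix}
The Malliavin--Mancino coefficients of a c\`adl\`ag path $x$ are
\[
\Fb_N[x](q):=\frac{2\pi}{n}\sum_{|l|\le N}\F[dx](l)\,\F[dx](q-l).
\]

\begin{definition}
For a real c\`adl\`ag path $x$, let
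\[
A[x]:=\sqrt{\frac{2\pi}n}\,\Big(\F[dx](j-l)\Big)_{|j|\le M,\ |l|\le N}=\int u(t)w(t)^*\,dx_t .
\]
The \textbf{Bohr matrix} of $x$ is $G[x]:=A[x]A[x]^*$. We write $G=G[X]$ and denote its eigenvalues by $\lambda_1\ge\cdots\ge\lambda_m\ge0$.
\end{definition}

The entries
\[
G_{jj'}=\frac{2\pi}n\sum_{|l|\le N}\F[dX](j-l)\,\F[dX](l-j')
\]
are Bohr convolutions at frequency $j-j'$, and $G_{q0}=\Fb_N[X](q)$. Only coefficients of order at most $2N$ are used. For a square integrable martingale $U$, the It\^o isometry gives
\begin{equation}\label{eq:isometry}
\E\|A[U]\|_2^2=\frac m{2\pi}\,\E[U]_{2\pi}.
\end{equation}
In Sections~\ref{sec:bulk} to~\ref{sec:discrete} we let $N\to\infty$ in the following regime.

\begin{assumption}\label{ass:M}
The deterministic sequence $M=M_N$ satisfies $N^\varepsilon\le M\le N$ for some $\varepsilon>0$, and $M/N\to c\in[0,1]$.
\end{assumption}

\section{Continuous observation: The bulk of the spectrum}\label{sec:bulk}
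We first bound $A[X]$ in terms of the spot volatility alone. We then compute the limit for smooth deterministic volatility. Applying the bound to the difference of the two processes gives the general case.

\subsection{A key estimation: Schatten norms}
\begin{theorem}\label{thm:key}
Let $1\le p<2$. There is a constant $C_p$ such that, under Assumption~\ref{ass:M}, every semimartingale $X$ satisfies
\[
\limsup_{N\to\infty}\frac1m\|A[X]\|_p^p\le C_p\int\vol_t^{p/2}\,dt\qquad\text{a.s.}
\]
\end{theorem}
\begin{proof}
Since $\|uw^*\|_p\le\sqrt m$, the finite variation part in \eqref{eq:decomp} satisfies $\|A[V]\|_p\le\sqrt m\int|dV|=o(m^{1/p})$. By localization we may thus assume that $X=U$ is a square integrable martingale.

\emph{Step 1: reduction to a sum over intervals.} For $0\le i<m$ let $t_i=2\pi i/m$ and $I_i=(t_i,t_{i+1}]$. Let $\Lambda$ be the diagonal matrix with entries $-\imath j/m$, so that $\|\Lambda\|_\infty\le1$ and $u(t)=\exp\big(m(t-t_i)\Lambda\big)u(t_i)$. Expanding the exponential on each $I_i$ gives
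\[
A[U]=\sum_{\kappa\ge0}\frac{\Lambda^\kappa B_\kappa}{\kappa!},\qquad
B_\kappa:=\sum_iu(t_i)\zeta_{i,\kappa}^*,\qquad
\zeta_{i,\kappa}:=\int_{I_i}\big(m(t-t_i)\big)^\kappa w(t)\,dU_t .
\]
The vectors $u(t_i)$ are orthogonal, with squared norm $m/2\pi$. In the orthonormal basis that they determine, $B_\kappa B_\kappa^*$ has diagonal entries $\frac m{2\pi}|\zeta_{i,\kappa}|^2$. The function $x^{p/2}$ is concave, so Jensen's inequality yields
\[
\|B_\kappa\|_p^p=\tr(B_\kappa B_\kappa^*)^{p/2}\le m^{p/2}\sum_i|\zeta_{i,\kappa}|^p .
\]
The triangle inequality and H\"older's inequality with weights $1/\kappa!$ now give
\begin{equation}\label{eq:step1}
\frac1m\|A[U]\|_p^p\le e\,m^{p/2-1}\sum_iZ_i,\qquad Z_i:=\sum_{\kappa\ge0}\frac{|\zeta_{i,\kappa}|^p}{\kappa!}.
\end{equation}

\emph{Step 2: comparison with the quadratic variation.} Let $Y_i=([U]_{t_{i+1}}-[U]_{t_i})^{1/2}$. The $\mathbb C^n$-valued martingale defining $\zeta_{i,\kappa}$ has quadratic variation at most $(2\pi)^{2\kappa}Y_i^2$. The conditional BDG inequality, the It\^o isometry and Minkowski's inequality give a constant $C'$, depending only on $p$, such that
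\[
\E[Z_i\mid\fil_{t_i}]\le C'\,\E[Y_i^p\mid\fil_{t_i}],\qquad \E Z_i^{2/p}\le C'\,\E Y_i^2 .
\]
The variable $\xi_i:=Z_i-C'Y_i^p$ is $\fil_{t_{i+1}}$-measurable and $\E[\xi_i\mid\fil_{t_i}]\le0$. Hence
\begin{equation}\label{eq:step2}
m^{p/2-1}\sum_iZ_i\le C'm^{p/2-1}\sum_iY_i^p+\mathsf R_{M,N},
\end{equation}
where $\mathsf R_{M,N}:=m^{p/2-1}\sum_i(\xi_i-\E[\xi_i\mid\fil_{t_i}])$. Since $1<2/p\le2$, the BDG inequality and the subadditivity of $x^{1/p}$ imply
\begin{equation}\label{eq:remainder}
\E|\mathsf R_{M,N}|^{2/p}\le Cm^{1-2/p}\sum_i\E|\xi_i|^{2/p}\le Cm^{1-2/p}\,\E[U]_{2\pi}.
\end{equation}
Let $\vol^{(m)}$ be equal to $\frac m{2\pi}Y_i^2$ on $I_i$. By Lebesgue's differentiation theorem, $\vol^{(m)}\to\vol$ almost everywhere. The functions $(\vol^{(m)})^{p/2}$ are bounded in $L^{2/p}[0,2\pi]$, hence uniformly integrable. Therefore, path by path,
\begin{equation}\label{eq:hellinger}
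\Big(\frac m{2\pi}\Big)^{p/2-1}\sum_iY_i^p=\int(\vol^{(m)}_t)^{p/2}\,dt\longrightarrow\int\vol_t^{p/2}\,dt .
\end{equation}

\emph{Step 3: almost sure convergence.} The bound \eqref{eq:remainder} is summable over the pairs $(M,N)=(2^a,2^b)$ with $a\le b\le1+a/\varepsilon$. Along these pairs $\mathsf R_{M,N}\to0$ a.s., and \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:hellinger} give the assertion.

For a general pair in Assumption~\ref{ass:M}, choose $2^a\in[M,2M)$ and $2^b\in[N,2N)$. Then $a\le b\le1+a/\varepsilon$. The matrix $\sqrt nA[U]$ is a submatrix of the corresponding matrix for $(2^a,2^b)$, whose dimensions are at most twice as large. So $m^{-1}\|A[U]\|_p^p$ is at most four times its value at $(2^a,2^b)$.
\end{proof}

\subsection{Smooth deterministic volatility}
In this subsection $g$ is a real trigonometric polynomial and $W$ is a Brownian motion. We write $A^g=A[\int_0^\cdot g\,dW]$ and $G^g=A^g(A^g)^*$. For the law $\gamma_c$ of the next lemma we use the notation
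\[
f_c(y):=\int f(xy)\,\gamma_c(dx),\qquad y\ge0 .
\]

\begin{lemma}\label{lem:wick}
For each $c\in[0,1]$ there is a probability measure $\gamma_c$ on $[0,\infty)$, with mean $1$ and variance $2c-c^2/3$, with the following property. Under Assumption~\ref{ass:M}, for all $g$, all $q\in\mathbb Z$ and all bounded continuous $f$,
\[
\E\,\D[f(G^g)](q)\longrightarrow\F[f_c(g^2)](q).
\]
\end{lemma}
\begin{proof}
The variables $z_l=\sqrt{2\pi}\,\F[g\,dW](l)$ are jointly Gaussian, with $\bar z_l=z_{-l}$ and $\E z_lz_{l'}=\F[g^2](l+l')$. Fix an integer $\kappa\ge1$. Call a sequence of integers $(x_0,\dots,x_{2\kappa})$ admissible if $|x_a|\le M$ for even $a$ and $|x_a|\le N$ for odd $a$. Its steps are $y_a=x_{a-1}-x_a$. We have
\[
\D[(G^g)^\kappa](q)=\frac1{mn^\kappa}\sum_{\substack{x\text{ admissible}\\x_0-x_{2\kappa}=q}}\ \prod_{a=1}^{2\kappa}z_{y_a}.
\]
Let $\varpi$ be a pairing of $\{1,\dots,2\kappa\}$, with blocks $\{a_i<b_i\}$, and let $\eta\in\mathbb Z^\kappa$. Denote by $\mathsf n_\varpi(\eta)$ the number of admissible sequences with $y_{a_i}+y_{b_i}=\eta_i$ for all $i$. Such a sequence has $x_0-x_{2\kappa}=\sum_i\eta_i$. By Wick's formula,
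\[
\E\,\D[(G^g)^\kappa](q)=\frac1{mn^\kappa}\sum_\varpi\ \sum_{\eta_1+\dots+\eta_\kappa=q}\mathsf n_\varpi(\eta)\prod_i\F[g^2](\eta_i).
\]
Only a fixed finite set of $\eta$ contributes.

A sequence counted by $\mathsf n_\varpi(\eta)$ is determined by $x_0$ and the vector $(y_{a_i})_i$. This vector takes at most $(2n)^\kappa$ values. Once it is fixed, the allowed values of $x_0$ form an interval of at most $m$ integers. Each endpoint of the interval moves by at most $\sum_i|\eta_i|$ when $\eta$ is replaced by $0$. Hence $\mathsf n_\varpi(0)\le m(2n)^\kappa$ and $\mathsf n_\varpi(\eta)=\mathsf n_\varpi(0)+O(n^\kappa)$. It follows that
\begin{equation}\label{eq:moments}
\E\,\D[(G^g)^\kappa](q)=\beta_\kappa\,\F[g^{2\kappa}](q)+O(1/m),\qquad
\beta_\kappa:=\sum_\varpi\frac{\mathsf n_\varpi(0)}{mn^\kappa}\le4^\kappa\kappa! .
\end{equation}

Taking $g=1$ shows that the $\beta_\kappa$ are exactly the moments of the expected eigenvalue distribution of $G[W]$. We have $\beta_1=1$. For $\kappa=2$ the three pairings contribute $mn^2$, $m^2n$ and $\sum_{x_0,x_2}(n-|x_0+x_2|)$ sequences, so that
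\[
\beta_2=1+\frac{2m}n-\frac{m^2-1}{3n^2}.
\]
If $c=0$, the expected eigenvalue distribution therefore converges to $\gamma_0:=\delta_1$. Its moments converge as well, because all of them are bounded. If $c>0$, then $\mathsf n_\varpi(0)/n^{\kappa+1}$ converges to the volume of a bounded polytope depending only on $\varpi$ and $c$, so each $\beta_\kappa$ has a limit. By the bound in \eqref{eq:moments}, these limits are the moments of a unique probability measure $\gamma_c$ on $[0,\infty)$.

Finally, let $h$ be a nonnegative trigonometric polynomial. The maps
\[
f\mapsto\E\int h\,\T[f(G^g)]\,dt\qquad\text{and}\qquad f\mapsto\int h\,f_c(g^2)\,dt
\]
are finite positive measures on $[0,\infty)$ with the same mass. By \eqref{eq:moments}, the moments of the first converge to those of the second. The second has an exponential moment, so it is determined by its moments and the convergence is weak. Each $e^{-\imath qt}$ is a linear combination of such functions $h$, which completes the proof.
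\end{proof}

\begin{remark}
For $M=N$ the matrix $A[W]$ is Hermitian, and the polytopes above are those of \cite{BDJ}. Thus $\gamma_1$ is the image under $x\mapsto x^2$ of the limit law of random Toeplitz matrices.
\end{remark}

For integers $\kappa\ge0$, let $\psi^\kappa(x):=(1+x)^{-\kappa}$.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:M}, $\D[\psi^\kappa(G^g)](q)\to\F[(\psi^\kappa)_c(g^2)](q)$ a.s., for all $\kappa$ and $q$.
\end{lemma}
\begin{proof}
The matrix $A^g$ is a linear function of finitely many independent standard Gaussian variables, namely the coordinates of $dW$ in the real trigonometric basis. If $dW$ is shifted by $\varphi\,dt$, then by Parseval's identity $A^g$ changes by a matrix $B$ with $\|B\|_2^2\le\frac mn\|g\varphi\|_{L^2}^2$. By \eqref{eq:pvs2}, \eqref{eq:DT} and Lemma~\ref{lem:resolvent}, $\D[\psi^\kappa(G^g)](q)$ is therefore a Lipschitz function of these coordinates, with constant $\kappa\|g\|_{L^\infty}n^{-1/2}$. By Gaussian concentration, the probability that it deviates from its mean by a fixed amount decays exponentially in $n$. We conclude with the Borel--Cantelli lemma and Lemma~\ref{lem:wick}.
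\end{proof}

\subsection{Convergence of the coefficients}
Let $\mathscr C$ be the class of continuous functions $f:[0,\infty)\to\mathbb R$ such that $f(x)=O(x^\alpha)$ as $x\to\infty$ for some $\alpha<1$.

\begin{theorem}\label{thm:szego}
Let $X$ be any real semimartingale and let Assumption~\ref{ass:M} hold. Outside a null event, for all $f\in\mathscr C$ and all $q\in\mathbb Z$,
\begin{equation}\label{eq:szego}
\lim_{N\to\infty}\D[f(G)](q)=\frac1{2\pi}\int_0^{2\pi}e^{-\imath qt}\int f(x\vol_t)\,\gamma_c(dx)\,dt .
\end{equation}
\end{theorem}
\begin{proof}
Take $W$ from Lemma~\ref{lem:BM}, and let $g$ range over the real trigonometric polynomials with rational coefficients. We apply Theorem~\ref{thm:key} to $X-\int g\,dW$ with $p=1$, and to $X$ with rational $p\in[1,2)$. Outside one null event, for all such $g$ and $p$,
\begin{equation}\label{eq:twobounds}
\limsup_N\frac1m\|A[X]-A^g\|_1\le C_1\|\sqrt{\vol}-g\|_{L^1},\qquad
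\limsup_N\frac1m\|A[X]\|_p^p<\infty,
\end{equation}
and the conclusion of Lemma~\ref{lem:conc} holds. Fix $\omega$ outside this event. From now on $g$ may be chosen depending on $\omega$.

By \eqref{eq:DT} and Lemma~\ref{lem:resolvent},
\[
\big|\D[\psi^\kappa(G)](q)-\D[\psi^\kappa(G^g)](q)\big|\le\frac\kappa m\|A[X]-A^g\|_1 .
\]
The scalar case of that lemma and the bound $\int\sqrt x\,\gamma_c(dx)\le1$ give
\[
\big|(\psi^\kappa)_c(\vol)-(\psi^\kappa)_c(g^2)\big|\le\kappa\,|\sqrt{\vol}-g| .
\]
Let $N\to\infty$, and then let $g\to\sqrt{\vol(\omega)}$ in $L^1[0,2\pi]$. This proves \eqref{eq:szego} for $f=\psi^\kappa$. By Weierstrass' theorem, \eqref{eq:szego} extends to continuous $f$ with compact support.

Now let $f\in\mathscr C$, and choose a rational $p\in[1,2)$ with $f(x)=o(x^{p/2})$ at infinity. For every $\epsilon>0$ we can write $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ is continuous with compact support and $|f^{(2)}(x)|\le\epsilon x^{p/2}$. Then
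\begin{equation}\label{eq:tails}
\frac1m\|f^{(2)}(G)\|_1\le\frac\epsilon m\|A[X]\|_p^p,\qquad
\big|(f^{(2)})_c(\vol)\big|\le\epsilon\,\vol^{p/2}.
\end{equation}
By \eqref{eq:DT} and the second bound in \eqref{eq:twobounds}, the contribution of $f^{(2)}$ to each side of \eqref{eq:szego} is $O(\epsilon)$. The assertion involves only $X$, so it also holds on the original probability space.
\end{proof}

\begin{corollary}\label{cor:coefficients}
Under the conditions of Theorem~\ref{thm:szego}, the following statements hold almost surely.
\begin{enumerate}
\item The measures $\frac1m\sum_j\delta_{\lambda_j}$ converge weakly to the image of $\frac{dt}{2\pi}\otimes\gamma_c$ under $(t,x)\mapsto x\vol_t$. For $c=0$ this is the occupation measure of $\vol$.
\item For all $q$, $\F[\vol](q)=\lim_{R\to\infty}\lim_{N\to\infty}\D[G\wedge R](q)$, where $G\wedge R$ is the function $\min(x,R)$ applied to $G$.
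\item For all $q$, $\D[G^{1/2}](q)\to\F[\sqrt{\vol}](q)\int\sqrt x\,\gamma_c(dx)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take in \eqref{eq:szego}, respectively, $q=0$, $f(x)=\min(x,R)$ and $f(x)=\sqrt x$. For the limit in $R$, use dominated convergence and the fact that $\gamma_c$ has mean $1$.
\end{proof}

\subsection{Convergence of trigonometric polynomials}
When $c=0$, the whole matrix $f(G)$ is close to a Toeplitz matrix. This allows us to reconstruct the path without introducing another bandwidth.

\begin{theorem}\label{thm:path}
Let $X$ be any real semimartingale and let Assumption~\ref{ass:M} hold with $c=0$. Outside a null event, for all $f\in\mathscr C$,
\[
\frac1m\big\|f(G)-T[f(\vol)]\big\|_1\to0\qquad\text{and}\qquad\big\|\T[f(G)]-f(\vol)\big\|_{L^1}\to0 .
\]
Moreover, $\T[G^{1/2}]\to\sqrt{\vol}$ in $L^p[0,2\pi]$ for all $1\le p<2$.
\end{theorem}
\begin{proof}
Suppose first that $f$ is bounded, and let $h$ be a real trigonometric polynomial. Theorem~\ref{thm:szego}, applied to $f$ and $f^2$, gives
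\begin{align*}
\frac1m\|f(G)-T[h]\|_2^2&=\D[f^2(G)](0)-\frac1\pi\int h\,\T[f(G)]\,dt+\frac1{2\pi}\int h\,\T[T[h]]\,dt\\
&\longrightarrow\frac1{2\pi}\int\big(f(\vol)-h\big)^2dt .
\end{align*}
Let $h\to f(\vol)$ in $L^2$. The first assertion then follows from \eqref{eq:pvs2} and \eqref{eq:DT}, and it extends to $f\in\mathscr C$ by \eqref{eq:tails}. The second assertion follows from the first, from \eqref{eq:DT} and from the $L^1$ convergence of Fej\'er means.

Since $\T[B](t)$ is the quadratic form of $B$ at a unit vector, Jensen's inequality gives
\[
\int\T[G^{1/2}]^p\,dt\le\int\T[G^{p/2}]\,dt=\frac{2\pi}m\|A[X]\|_p^p .
\]
By \eqref{eq:twobounds}, $\T[G^{1/2}]$ is bounded in $L^p$ for every $p<2$. Interpolation with the convergence in $L^1$ proves the last assertion.
\end{proof}

\begin{remark}
The restrictions are needed. If $X$ consists of a single unit jump, then $\vol=0$ and $\frac1m\tr G=\frac1{2\pi}$, so \eqref{eq:szego} fails for $f(x)=x$. In the same example $\T[G^{1/2}]$ is a translate of $\sqrt{m/2\pi}\,\tilde D_M^2$, which does not tend to $0$ in $L^2$. If $c>0$ and $X=W$, then $\frac1m\|G^{1/2}-I\|_1\to\int|\sqrt x-1|\,\gamma_c(dx)>0$.
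\end{remark}

\section{Continuous observation: The largest eigenvalues}\label{sec:jumps}
Let $\mathsf j_1\ge\mathsf j_2\ge\cdots$ be the squared jumps of $X$ in decreasing order, followed by zeros if there are finitely many. For a path $x$ with square summable jumps, define
\[
J[x]:=\sum_s\Delta x_s^2\,u(s)u(s)^* .
\]

\begin{theorem}\label{thm:jumps}
Let $X$ be any real semimartingale and let Assumption~\ref{ass:M} hold. Then, for all $j\ge1$ and $t\in(0,2\pi]$,
\[
\frac1m\|G-J[X]\|_\infty\to0,\qquad\frac{2\pi}m\lambda_j\to\mathsf j_j,\qquad\frac{2\pi}m\T[G](t)\to\Delta X_t^2 .
\]
If $c>0$, these limits hold outside a null event that does not depend on $j$ or $t$. If $c=0$, they hold in probability.
\end{theorem}
\begin{proof}
Let $x$ be a step function with jumps $\Delta_a$ at finitely many times $\tau_a$. Then
\[
G[x]=\sum_{a,b}\Delta_a\Delta_b\,\tilde D_N(\tau_a-\tau_b)\,u(\tau_a)u(\tau_b)^*=J[x]+o(m)
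\]
in operator norm. Also $\|J[X]-J[x]\|_\infty\le\frac m{2\pi}\sum_s|\Delta X_s^2-\Delta x_s^2|$. Suppose that
\begin{equation}\label{eq:stepapprox}
\sum_s(\Delta X_s-\Delta x_s)^2\le\epsilon^2\qquad\text{and}\qquad\|A[X-x]\|_\infty\le\epsilon\sqrt m .
\end{equation}
Expanding $G=(A[x]+A[X-x])(A[x]+A[X-x])^*$, we obtain
\[
\frac1m\|G-J[X]\|_\infty\le C\epsilon\big(\epsilon+[X]_{2\pi}^{1/2}\big)+o(1).
\]
For the first limit it is therefore enough to achieve \eqref{eq:stepapprox} with $\epsilon$ arbitrarily small.

Assume $c>0$, and let $x$ be the sum of the jumps of $X$ that exceed $\delta$ in absolute value. The path $X-x$ is c\`adl\`ag with jumps bounded by $\delta$. In the notation of Lemma~\ref{lem:osc}, $\limsup_n\omega_n(X-x)\le\delta$. That lemma gives $\limsup_N\|A[X-x]\|_\infty/\sqrt m\le6\delta/\sqrt c$. So \eqref{eq:stepapprox} holds for small $\delta$ and large $N$.

The next argument gives convergence in probability for every $c$. After localization, write $X=X_0+U^c+U^d+V$, where $U^c$ is a continuous martingale with bounded bracket and $U^d$ is a purely discontinuous square integrable martingale. Such a $U^d$ is a limit in $L^2$ of martingales of finite variation, obtained by compensating finitely many of its jumps; see \cite[Chapter VI]{HWY}. Moving one of these martingales into $V$, we may assume that $\E[U^d]_{2\pi}\le\epsilon^3$. By \eqref{eq:isometry}, for each $N$, with probability at least $1-2\epsilon$,
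\[
[U^d]_{2\pi}\le\epsilon^2\qquad\text{and}\qquad\|A[U^d]\|_2^2\le\epsilon^2m .
\]
Let $x$ consist of finitely many of the largest jumps of $V$, chosen so that $V'=V-x$ satisfies $\sum(\Delta V')^2\le\epsilon^2$. By dominated convergence,
\[
\frac{2\pi}m\|A[V']\|_2^2=\iint\tilde D_M(t-s)\tilde D_N(t-s)\,dV'_s\,dV'_t\longrightarrow\sum_s(\Delta V'_s)^2 .
\]
Lemma~\ref{lem:S4} gives $\|A[U^c]\|_\infty=o_{\Prob}(\sqrt m)$. Hence \eqref{eq:stepapprox} holds, with $3\epsilon$ in place of $\epsilon$, with probability at least $1-2\epsilon-o(1)$. This proves the first limit.

Up to an arbitrarily small error in operator norm, $\frac{2\pi}mJ[X]$ is a finite sum of squared jumps times projections on asymptotically orthonormal vectors. The second limit then follows from Weyl's inequality. For the third, note that $|\T[B](t)|\le\|B\|_\infty$ and
\[
\frac{2\pi}m\T[J[X]](t)=\sum_s\Delta X_s^2\,\tilde D_M(t-s)^2\longrightarrow\Delta X_t^2 .\qedhere
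\]
\end{proof}

The third limit is the analogue for $G$ of the recovery of squared jumps in \cite{ET}, without the hypotheses on $X$ made there. Together, Theorems~\ref{thm:szego} and~\ref{thm:jumps} give the entire Lebesgue decomposition of the quadratic variation. Eigenvalues of order $1$ carry the absolutely continuous part, eigenvalues of order $m$ carry the jumps, and the intermediate ones carry the singular continuous part.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:jumps}, let $\mathsf E_N(R):=\frac{2\pi}m\sum_j\min(\lambda_j,R)$. With the limits in $N$ taken in probability,
\[
\lim_{R\to\infty}\lim_N\mathsf E_N(R)=\int\vol_t\,dt,\quad\ 
\lim_{R\to\infty}\lim_N\mathsf E_N(m/R)=\langle X^c\rangle_{2\pi},\quad\ 
\lim_N\mathsf E_N(\infty)=[X]_{2\pi}.
\]
\end{corollary}
\begin{proof}
The first limit is part of Corollary~\ref{cor:coefficients}. For the third, the preceding proof shows that $\|A[X]-A[U^c]-A[x]\|_2\le2\epsilon\sqrt m$ with probability at least $1-2\epsilon-o(1)$. We have $\frac{2\pi}m\|A[x]\|_2^2\to\sum\Delta x^2$, and $\frac{2\pi}m\|A[U^c]\|_2^2\to\langle U^c\rangle_{2\pi}$ by Lemma~\ref{lem:S4}. The scalar product of these two matrices is at most $\|A[U^c]\|_\infty\|A[x]\|_1=o_{\Prob}(m)$. Letting $\epsilon\to0$ gives the third limit. Finally, Theorem~\ref{thm:jumps} yields
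\[
\mathsf E_N(\infty)-\mathsf E_N(m/R)=\sum_j\Big(\frac{2\pi}m\lambda_j-\frac{2\pi}R\Big)_+\longrightarrow\sum_j\Big(\mathsf j_j-\frac{2\pi}R\Big)_+ .
\]
The last sum increases to $\sum\Delta X^2$ as $R\to\infty$.
\end{proof}

\section{Discrete observation}\label{sec:discrete}
Let $\nu=\{0=t_0<\dots<t_d=2\pi\}$ be a partition with mesh $\rho(\nu)$. Let $X^\nu_t$ be the value of $X$ at the last point of $\nu$ in $[0,t]$. Then
\[
\F[dX^\nu](q)=\frac1{2\pi}\sum_{i=1}^de^{-\imath qt_i}(X_{t_i}-X_{t_{i-1}}),
\]
so $G[X^\nu]$ can be computed from the observations. In this section the partitions may depend on the path in any way.

\begin{theorem}\label{thm:discrete}
Let $X$ be any real semimartingale and let Assumption~\ref{ass:M} hold. Let $\rho_N$ be a deterministic sequence, and replace $G$ by $G[X^{\nu_N}]$, where $\rho(\nu_N)\le\rho_N$.
\begin{enumerate}
\item If $\rho_N=O(N^{-1}\log^{-2}N)$, the almost sure conclusions of Theorems~\ref{thm:szego}, \ref{thm:path} and~\ref{thm:jumps} remain true. The null event does not depend on the partitions.
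\item If $N\rho_N\to0$, each limit in those theorems holds in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
The path $Z=X^\nu-X$ vanishes at $0$ and at $2\pi$, so $\F[dZ](l)=\imath l\,\F[Z](l)$. By Parseval's identity, for $\rho(\nu)\le\rho$,
\[
\frac1m\|A[Z]\|_2^2\le n\int Z_t^2\,dt\le n\,\mathsf O_X(\rho),\qquad
\mathsf O_X(\rho):=\int\sup_{(t-\rho)_+\le s\le t}|X_t-X_s|^2\,dt .
\]
With the decomposition \eqref{eq:decomp}, $\mathsf O_X\le2\mathsf O_U+2\mathsf O_V$. Fubini's theorem gives $\mathsf O_V(\rho)\le\rho(\int|dV|)^2$. After localization, Doob's inequality gives $\E\,\mathsf O_U(\rho)\le16\rho\,\E[U]_{2\pi}$. Thus $\mathsf O_X(\rho)=O_{\Prob}(\rho)$. Moreover, $\sum_{a\ge1}2^aa^{-2}\mathsf O_U(2^{-a})$ has finite mean. Since $\mathsf O_U$ is monotone, $\mathsf O_X(\rho)=o(\rho\log^2\rho)$ a.s.

We conclude that $\|A[X^{\nu_N}]-A[X]\|_2=o(\sqrt m)$ uniformly in the partitions, almost surely in case 1 and in probability in case 2. The proofs of Theorems~\ref{thm:szego} and~\ref{thm:path} use $A[X]$ only through \eqref{eq:twobounds}. By \eqref{eq:pvs2}, those bounds are unaffected by such a perturbation. The same is true of \eqref{eq:stepapprox}. In case 2 we argue along subsequences.
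\end{proof}

\section{Removing the jumps: Rates of convergence}\label{sec:rates}
We now estimate $\F[\vol]$ with explicit rates. Any $1\le M\le N$ is allowed in this section, and the cutoff $N$ may be of the same order as the number of observations.

\begin{assumption}\label{ass:ito}
There are constants $K\ge1$ and $r\in(0,2)$ with the following properties. The process $X$ is an It\^o semimartingale with drift $b_t$ (for the truncation $x1_{\{|x|\le1\}}$), spot volatility $\vol_t$ and jump compensator $F_t(dx)\,dt$, and
\[
|b_t|+\vol_t+\int(|x|^r\wedge1)\,F_t(dx)\le K .
\]
The partitions $\nu=\nu_N$ are deterministic and $n\rho(\nu)\le K$.
\end{assumption}

\begin{definition}
For $1\le k<m$, let $G^{(k)}$ be obtained from $G[X^\nu]$ by replacing its $k$ largest eigenvalues with $0$. Ties are resolved in any measurable way. The \textbf{trimmed Fourier estimator} is
\[
\widehat{\F}_k(q):=\D[G^{(k)}](q).
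\]
\end{definition}

\subsection{A key estimation: The effect of trimming}
Let $\delta:=(\log n/n)^{1/2}$, and let $Y$ be the process $X$ with its jumps larger than $\delta$ in absolute value removed. The level $\delta$ enters only the proofs. We have
\begin{equation}\label{eq:Y}
Y=X_0+\int_0^\cdot b^\delta_t\,dt+X^c+U^\delta,\qquad
|b^\delta|\le C(1+\delta^{1-r}),\qquad d\langle U^\delta\rangle\le K\delta^{2-r}dt,
\end{equation}
where $U^\delta$ is the compensated sum of the remaining jumps. Constants now depend only on $K$ and $r$.

\begin{lemma}\label{lem:event}
Let Assumption~\ref{ass:ito} hold and let $4\pi K\delta^{-r}\le k<m$. There are events $\Omega_N$, with $\Prob(\Omega_N)\ge1-C\delta^r$, on which
\[
\sup_q\big|\widehat{\F}_k(q)-\D[G[Y^\nu]](q)\big|\le\frac{Ck\log n}m .
\]
\end{lemma}
\begin{proof}
The rank of $A[X^\nu]-A[Y^\nu]$ is at most the number of removed jumps. The compensator of this number is at most $2\pi K\delta^{-r}$, and the same bound holds for the variance of the compensated count. By Chebyshev's inequality, the rank exceeds $k$ with probability at most $\delta^r$.

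Next we bound the oscillation of $Y$ on an interval of length $2\pi/n$. The drift contributes at most $C\delta$. By the exponential martingale inequality, the running increment of $X^c$ exceeds $R\delta$ in absolute value with probability at most $2n^{-R^2/(4\pi K)}$. For $U^\delta$, take $\theta=\pm(1-r/2)\delta^{-1}\log n$. For $|x|\le\delta$ we have
\[
e^{\theta x}-1-\theta x\le(x/\delta)^2e^{|\theta|\delta}\le\delta^{-r}|x|^r\,n^{1-r/2}\le n|x|^r .
\]
The compensator in the exponential supermartingale of $\theta U^\delta$ thus increases by at most $2\pi K$ on the interval. Hence the running increment of $U^\delta$ exceeds $R\delta$ in absolute value with probability at most $2e^{2\pi K}n^{-R(1-r/2)}$.

Choose $R$ large and take a union bound over the $n$ intervals. We get $\omega_n(Y)\le C\delta$ with probability at least $1-C/n$. Since $\rho(\nu)\le K/n$, also $\omega_n(Y^\nu)\le C\delta$. Lemma~\ref{lem:osc} then gives $\|A[Y^\nu]\|_\infty^2\le C\log n$. We conclude with Lemma~\ref{lem:trim} and \eqref{eq:DT}.
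\end{proof}

\subsection{Convergence of the coefficients}
\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass:ito} hold and let $4\pi K(n/\log n)^{r/2}\le k<m$.
\begin{enumerate}
\item With the events $\Omega_N$ of Lemma~\ref{lem:event}, for all $|q|<m$,
\[
\E\Big[\big|\widehat{\F}_k(q)-\F[\vol](q)\big|\,1_{\Omega_N}\Big]\le C\Big(\frac1{\sqrt n}+\frac{|q|+k\log n}m\Big).
\]
\item Suppose in addition that $r<1$, $M/N\to0$ and $k\sqrt n\log n/m\to0$. Let $H_t:=X_t-\sum_{s\le t}\Delta X_s$. Then, for each $q$,
\[
\sqrt n\,\big(\widehat{\F}_k(q)-\Fb_N[H^\nu](q)\big)\to0\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar t$ be the first point of $\nu$ in $[t,2\pi]$. In the notation of Lemma~\ref{lem:double},
\[
\D[G[Y^\nu]](q)=I(\Psi_q;Y,Y),\qquad\Fb_N[H^\nu](q)=I(\Psi^0_q;H,H),
\]
where
\[
\Psi^0_q(s,t):=\frac{e^{-\imath q\bar s}}{2\pi}\,\tilde D_N(\bar s-\bar t),\qquad
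\Psi_q(s,t):=\Psi_q^0(s,t)\,\frac1m\sum_{|j|\le M,\ |j+q|\le M}e^{-\imath j(\bar s-\bar t)} .
\]
By \eqref{eq:dirichlet} and $n\rho(\nu)\le K$, both kernels are bounded by $C(1+n|s-t|_{\mathbb T})^{-1}$. Their $L^2$ norms are therefore at most $Cn^{-1/2}$, and their $L^1$ norms are at most $C\delta^2$.

\emph{Part 1.} By Lemma~\ref{lem:double} and \eqref{eq:Y},
\begin{align*}
\E\Big|I(\Psi_q;Y,Y)-\int\Psi_q(t,t)\,d[Y]_t\Big|
&\le C(1+\delta^{1-r})n^{-1/2}+C(1+\delta^{1-r})^2\delta^2\\
&\le C(n^{-1/2}+\delta^{2-r}).
\end{align*}
On the diagonal, $2\pi\Psi_q(t,t)=(1-|q|/m)e^{-\imath q\bar t}$, which differs from $e^{-\imath qt}$ by at most $C|q|/m$. The measure $d[Y]$ is the sum of $\vol\,dt$ and a jump part of expected mass at most $C\delta^{2-r}$. Finally, $\delta^{2-r}\le Ck\log n/m$ by the lower bound on $k$. Combining these estimates with Lemma~\ref{lem:event} proves part 1.

\emph{Part 2.} By Lemma~\ref{lem:event}, $\widehat{\F}_k(q)=I(\Psi_q;Y,Y)+o_{\Prob}(n^{-1/2})$. Since $r<1$, $H$ is a continuous It\^o semimartingale with bounded drift and volatility. Write $Y=H+S$, where $S$ is the sum of the jumps of size at most $\delta$. The martingale part of $S$ is $U^\delta$, its drift is bounded by $K\delta^{1-r}$, and $[H,S]=0$. Lemma~\ref{lem:double} gives
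\[
\E\big|I(\Psi_q;Y,Y)-I(\Psi_q;H,H)\big|\le C\big(\delta^{2-r}+\delta^{1-r}n^{-1/2}\big)=o(n^{-1/2}).
\]
It remains to change the kernel. We have
\[
|\Psi_q-\Psi_q^0|(s,t)\le\frac C{1+y}\Big(\frac{|q|}m+1\wedge\frac{M(1+y)}n\Big),\qquad y=n|s-t|_{\mathbb T}.
\]
Since $M/n\to0$ and $m\to\infty$, dominated convergence in $y$ shows that $\|\Psi_q-\Psi_q^0\|_{L^2}=o(n^{-1/2})$. On the diagonal the difference is at most $|q|/m=o(n^{-1/2})$. One more application of Lemma~\ref{lem:double} gives $I(\Psi_q-\Psi^0_q;H,H)=o_{\Prob}(n^{-1/2})$.
\end{proof}

\begin{remark}\label{rem:choice}
The choice $M=\lfloor N/\log N\rfloor$ and $k=\lfloor\sqrt n/\log^3n\rfloor$ satisfies the conditions of part 2 for large $N$, whatever $K$ and $r<1$. For $1\le r<2$, the choice $M=N$ and $k=\lceil4\pi K(n/\log n)^{r/2}\rceil$ gives the rate $(\log n/n)^{1-r/2}$ for fixed $q$, uniformly over the class. For $q=0$, $n$ equally spaced observations and the same class of processes, no estimator has a uniform rate better than $\max\{n^{-1/2},(n\log n)^{r/2-1}\}$; see \cite{JR}.
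\end{remark}

Part 2 transfers to the trimmed estimator any central limit theorem at rate $\sqrt n$ that holds for the continuous part. We state the simplest case.

\begin{corollary}\label{cor:clt}
Under the conditions of part 2 of Theorem~\ref{thm:rates}, suppose that $\vol$ is c\`adl\`ag and that $\nu$ is the regular partition with $n$ intervals. Then, stably in law and jointly for finitely many $q$,
\[
\sqrt n\,\big(\widehat{\F}_k(q)-\F[\vol](q)\big)\longrightarrow\frac1{\sqrt\pi}\int e^{-\imath qt}\vol_t\,d\tilde W_t,
\]
where $\tilde W$ is a Brownian motion independent of $\fil$.
\end{corollary}
\begin{proof}
On this partition $\tilde D_N(t_i-t_j)=1_{\{i=j\}}$ for $1\le i,j\le n$. Hence
\[
\Fb_N[H^\nu](q)=\frac1{2\pi}\sum_ie^{-\imath qt_i}(H_{t_i}-H_{t_{i-1}})^2 .
\]
By \cite[Theorem 5.4.2]{JP}, the process
\[
\sqrt{n/2\pi}\,\Big(\sum_{t_i\le t}(H_{t_i}-H_{t_{i-1}})^2-\int_0^t\vol_s\,ds\Big)
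\]
converges stably in the Skorokhod space to the continuous process $\sqrt2\int_0^t\vol\,d\tilde W$. Integrate $e^{-\imath qt}$ against this process by parts, and apply part 2 of Theorem~\ref{thm:rates}.
\end{proof}

For $q=0$ and constant $\vol$, the limiting variance is $2\vol^2$. This is the Cram\'er--Rao bound of the Gaussian model without jumps.

\subsection{Uniform reconstruction of the path}
The uniform convergence obtained in \cite{ET} for continuous prices has the following counterpart. The supremum includes the jump times of $X$.

\begin{corollary}
Under the conditions of part 1 of Theorem~\ref{thm:rates}, suppose that $\vol$ has continuous paths. Let $Q=Q_N\to\infty$ be integers with $Q\,\big(n^{-1/2}+(Q+k\log n)/m\big)\to0$. For every compact set $I\subset(0,2\pi)$,
\[
\sup_{t\in I}\Big|\sum_{|q|<Q}\Big(1-\frac{|q|}Q\Big)\widehat{\F}_k(q)e^{\imath qt}-\vol_t\Big|\to0\qquad\text{in probability.}
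\]
\end{corollary}
\begin{proof}
The uniform distance between this polynomial and the Fej\'er mean of $\vol$ of order $Q$ is at most $\sum_{|q|<Q}|\widehat{\F}_k(q)-\F[\vol](q)|$. This tends to $0$ in probability by Theorem~\ref{thm:rates}. The Fej\'er means converge to $\vol$ uniformly on $I$.
\end{proof}

For every $r<2$, the conditions are met by $M=N$, $k=\lceil4\pi K(n/\log n)^{r/2}\rceil$ and $Q=\lfloor n^a\rfloor$ with $0<a<\min\{1/2,1-r/2\}$.

\subsection{Case study: Periodic volatility and Poisson jumps}
Up to a translation of time, the numerical example of \cite{ET} is
\[
X_t=\int_0^t(2+\sin s)\,dW_s+\mathsf N_t-2t,
\]
where $\mathsf N$ is a Poisson process of intensity $2$. Let $c=0$. By Corollary~\ref{cor:coefficients}, the empirical distribution of the numbers $\sqrt{\lambda_j}$ converges almost surely to the arcsine law
\[
\frac{dy}{\pi\sqrt{(y-1)(3-y)}},\qquad1<y<3 .
\]
By Theorem~\ref{thm:path}, $\T[G^{1/2}]$ converges almost surely to $2+\sin t$ in $L^p$ for $1\le p<2$. Neither statement changes if $\mathsf N$ is replaced by an arbitrary pure jump L\'evy process. In the Poisson case, Theorem~\ref{thm:jumps} shows that $\frac{2\pi}m\lambda_j$ converges in probability to $1$ for $j\le\mathsf N_{2\pi}$ and to $0$ for larger $j$. Assumption~\ref{ass:ito} holds for every $r\in(0,2)$, so Corollary~\ref{cor:clt} applies with the first choice of parameters in Remark~\ref{rem:choice}.

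\appendix
\section{Two facts on matrices}
\begin{lemma}\label{lem:resolvent}
For matrices $A$ and $B$ of the same size and integers $\kappa\ge0$,
\[
\|(I+AA^*)^{-\kappa}-(I+BB^*)^{-\kappa}\|_1\le\kappa\|A-B\|_1 .
\]
\end{lemma}
\begin{proof}
Let $R_A=(I+AA^*)^{-1}$ and $R_B=(I+BB^*)^{-1}$. Then
\[
R_A-R_B=R_A(B-A)B^*R_B+R_AA(B-A)^*R_B .
\]
The operator norms of $R_A$ and $R_B$ are at most $1$, and those of $R_AA$ and $B^*R_B$ are at most $1/2$. This proves the case $\kappa=1$. The general case follows by telescoping.
\end{proof}

\begin{lemma}\label{lem:trim}
Suppose that $A-A'$ has rank at most $k$. Let $G^{(k)}$ be $AA^*$ with its $k$ largest eigenvalues replaced by $0$. Then
\[
\|G^{(k)}-A'A'^*\|_1\le8k\|A'\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $P$ be the projection on the $k$ deleted eigenvectors and $B=(I-P)A$, so that $G^{(k)}=BB^*$. By Weyl's inequality, $\|B\|_\infty=s_{k+1}(A)\le\|A'\|_\infty$. The matrix $B-A'=(A-A')-PA$ has rank at most $2k$ and operator norm at most $2\|A'\|_\infty$. Hence $\|B-A'\|_1\le4k\|A'\|_\infty$. Now use $BB^*-A'A'^*=(B-A')B^*+A'(B-A')^*$.
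\end{proof}

\section{Auxiliary estimates}
\begin{lemma}\label{lem:osc}
Let $\omega_n(x)$ be the largest oscillation of a c\`adl\`ag path $x$ on the intervals $[2\pi i/n,2\pi(i+1)/n]$, $0\le i<n$. Then $\|A[x]\|_\infty\le6\sqrt n\,\omega_n(x)$.
\end{lemma}
\begin{proof}
For unit vectors $y$ and $z$ we have $y^*A[x]z=\int\varphi\,dx$, where $\varphi=(y^*u)(w^*z)$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\|\varphi\|_{L^1}\le\sqrt{2\pi/n},\qquad\|\varphi'\|_{L^1}\le(M+N)\sqrt{2\pi/n}\le\sqrt{2\pi n}.
\]
On each of the intervals $[a,b]$,
\[
\int_{(a,b]}\varphi\,dx=\varphi(b)(x_b-x_a)-\int_a^b\varphi'(t)(x_t-x_a)\,dt,\qquad
|\varphi(b)|\le\int_a^b\Big(\frac n{2\pi}|\varphi|+|\varphi'|\Big)dt .
\]
Summing over the intervals gives $|y^*A[x]z|\le\big(\frac n{2\pi}\|\varphi\|_{L^1}+2\|\varphi'\|_{L^1}\big)\omega_n(x)$.
\end{proof}

The proof of the next lemma is a direct version of the noncommutative Burkholder inequality \cite{PX} for the exponent $4$.

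\begin{lemma}\label{lem:S4}
Let $U$ be a continuous martingale with bounded bracket, and let $M,N\to\infty$. Then $\E\|A[U]\|_4^4=o(m^2)$, and $\frac{2\pi}m\|A[U]\|_2^2\to\langle U\rangle_{2\pi}$ in $L^2(\Prob)$.
\end{lemma}
\begin{proof}
Let $A_t=\int_0^tuw^*\,dU$ and $A=A_{2\pi}$. For any matrix $B$, the coefficient of $\epsilon^2$ in $\|B+\epsilon uw^*\|_4^4$ is at most $4|u|^2|Bw|^2+2|B^*u|^2$. By It\^o's formula,
\[
\E\|A\|_4^4\le\mathsf a:=\E\int\Big(4|u|^2|A_tw(t)|^2+2|A_t^*u(t)|^2\Big)d\langle U\rangle_t .
\]
We have $A_t=\E[A\mid\fil_t]$, and $\langle U\rangle$ is adapted. By Jensen's inequality and optional projection, replacing $A_t$ by $A$ can only increase this expectation. Put
\[
Q_1=\frac{2\pi}m\int uu^*\,d\langle U\rangle,\qquad Q_2=\int ww^*\,d\langle U\rangle .
\]
Then
\[
\mathsf a\le m\,\E\big[\tr(AA^*Q_1)+\tr(A^*AQ_2)\big]
\le m\,\big(\E\|A\|_4^4\big)^{1/2}\sum_{i=1}^2\big(\E\|Q_i\|_2^2\big)^{1/2}.
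\]
Now $\|Q_1\|_2^2=\iint\tilde D_M(t-s)^2\,d\langle U\rangle_s\,d\langle U\rangle_t$, and the same formula holds for $Q_2$ with $\tilde D_N$. The measure $d\langle U\rangle$ has no atoms, so $\E\|Q_i\|_2^2\to0$ by bounded convergence. Since $\E\|A\|_4^4$ is finite and at most $\mathsf a$, both quantities are $o(m^2)$. Finally,
\[
\|A\|_2^2-\frac m{2\pi}\langle U\rangle_{2\pi}=2\int\Re\big(u(t)^*A_tw(t)\big)\,dU_t,
\]
and the second moment of the right side is at most $2\mathsf a$.
\end{proof}

\begin{lemma}\label{lem:double}
For $i=1,2$, let $dY^i=b^i\,dt+dU^i$, where $|b^i|\le\beta_i$ and $U^i$ is a square integrable martingale with $d\langle U^i\rangle\le a_i^2\,dt$. Here $a_i$ and $\beta_i$ are constants. Let $\Psi(s,t)=\sum_j\varphi_j(s)\chi_j(t)$ be a finite sum of products of bounded deterministic Borel functions, and set
\[
I(\Psi;Y^1,Y^2):=\sum_j\int\varphi_j\,dY^1\int\chi_j\,dY^2 .
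\]
Then, with an absolute constant $C$,
\begin{multline*}
\E\Big|I(\Psi;Y^1,Y^2)-\int\Psi(t,t)\,d[Y^1,Y^2]_t\Big|\\
\le C(a_1a_2+a_1\beta_2+a_2\beta_1)\|\Psi\|_{L^2}+\beta_1\beta_2\|\Psi\|_{L^1}.
\end{multline*}
\end{lemma}
\begin{proof}
Expand by bilinearity. By integration by parts, the product of the two martingale parts is the diagonal term plus $\int\big(\int_0^{t-}\Psi(s,t)\,dU^1_s\big)dU^2_t$ plus the symmetric expression. Two applications of the It\^o isometry bound the $L^2(\Prob)$ norm of each iterated integral by $a_1a_2\|\Psi\|_{L^2}$. The mixed term $\int\big(\int\Psi(s,t)\,dU^1_s\big)b^2_t\,dt$ has expected modulus at most $\sqrt{2\pi}\,a_1\beta_2\|\Psi\|_{L^2}$, and the other mixed term is similar. The product of the drifts is at most $\beta_1\beta_2\|\Psi\|_{L^1}$.
\end{proof}

\end{document}
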